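\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KB}{\mathcal{K}_B}
\newcommand{\KH}{\mathcal{K}_{\mathrm{har}}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\allowdisplaybreaks

\begin{document}
\title{From Mean Speed to Effective Speed: The Minimax Rate of Non-convex
Federated Optimization under Step Asynchronism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Under step asynchronism, client $i$ of a federated system computes $K_i$
stochastic gradients per round, and the $K_i$ may differ widely. For smooth
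non-convex losses with $B$-bounded gradient dissimilarity, the best available
guarantees, including that of FedaGrac, are governed by the harmonic mean of the
$K_i$. We show that this is not optimal and determine the optimal rate. Beyond
an explicit number of rounds, the minimax expected squared gradient norm after
$T$ rounds is $\Theta(\sigma\sqrt{L\Delta/(\KB T)})$, where $\KB$ is the value of
a convex program in the budgets $K_i$, the client weights and $B$. The constants
are universal, no logarithm is lost, and every $B\in[1,\infty]$ is covered. The
saving in rounds over the harmonic mean is unbounded at fixed $B$, and it can be
of the order of the number of clients with no similarity assumption at all. The
upper bound is attained by \texttt{FedTide}, which discounts the slowest clients
and applies a lag-corrected moving average to each speed tier. The lower bound
holds for all randomized algorithms.
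\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Federated learning (FL) trains one model on data that stay with many devices
\cite{mcmahan}. These devices rarely run at the same speed. To keep all $M$ of
them busy, one lets client $i$ compute its own number $K_i$ of stochastic
gradients in each round. Wu et al.\ \cite{wu} call this \emph{step asynchronism}.
When the clients also hold different data, the extra work of a fast client cannot
simply replace the missing work of a slow one. How much is that extra work worth?

The main theorem of \cite{wu} bounds the stationarity error of their algorithm
FedaGrac under smoothness, bounded variance and $B$-bounded dissimilarity. For
equally weighted clients, its corollary reports the rate $O(1/\sqrt{MT\bar K})$
with the arithmetic mean $\bar K$. The constant in that corollary depends on the
spread of the $K_i$. Once this is accounted for, the guarantee is no better than
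the one given by their \emph{harmonic} mean (Section~\ref{sec:nonconvex}). Later
methods reach the harmonic mean under weaker conditions
\cite{malenia,ringleader,rescaled}, and to our knowledge it is still the best
guarantee for this problem. Table~\ref{tab} shows that, in general, neither mean
is the right answer.

\begin{table}[h]
\centering
\caption{The number $\mathcal K$, up to universal constants, in the leading error
term $\sigma\sqrt{L\Delta/(\mathcal KT)}$; larger is better. There are $M\ge2$
equally weighted clients, with $K_i=1$ (slow) or $K_i=K$ (fast).}
\label{tab}
\begin{tabular}{llccc}
\hline
System & Dissimilarity & Arithmetic mean & Harmonic mean & Minimax (this paper)\\
\hline
one slow client & $B=\infty$ & $MK$ & $\min\{M^2,MK\}$ & $\min\{M^3,MK\}$\\
one tenth slow & $B<5$ & $MK$ & $M$ & $MK$\\
one fast client & $B=1$ & $M+K$ & $M$ & $M+K$\\
one fast client & $B\ge2$ & $M+K$ & $M$ & $M$\\
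\hline
\end{tabular}
\end{table}

Our method, \texttt{FedTide}, rests on two observations. First, bounded
dissimilarity allows the server to remove any total weight below $1/B$ from the
slowest clients and still descend on the true objective. Second, a group of
clients with small total weight contributes a slowly varying gradient, which can
be averaged over many rounds. The contributions are the following.

\begin{enumerate}
\item We define an effective number of local updates $\KB$ and prove that every
randomized algorithm has error $\Omega(\sigma\sqrt{L\Delta/(\KB T)})$ for large
$T$, whatever local steps it takes (Theorem~\ref{thm:lower}).
\item We prove that \texttt{FedTide} has error
$O(\sigma\sqrt{L\Delta/(\KB T)})$ plus an explicit $O(1/T)$ term
(Theorem~\ref{thm:upper}). The leading terms match up to a universal constant for
all weights, all budgets and all $B\in[1,\infty]$, with the same $B$ on both
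sides.
\item We give a closed-form estimate of $\KB$ (Theorem~\ref{thm:explicit}). In
it, the speeds of roughly the $M/B$ slowest clients play no role, and the other
clients enter through a rank-weighted power mean of order $-2/3$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} sets up
the problem and states the lower bound. Sections~\ref{sec:alg}
and~\ref{sec:theory} present the algorithm and its guarantees,
Section~\ref{sec:eval} derives Table~\ref{tab}, and Section~\ref{sec:concl}
concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\noindent\textbf{Data heterogeneity.} Multiplicative dissimilarity conditions are
used in the analyses of FedProx \cite{fedprox} and SCAFFOLD \cite{scaffold}. It
is known that SGD tolerates a relative bias below one \cite{biased}, and that
dissimilarity controls the fraction of corrupted clients a system can withstand
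\cite{allouah}. Our discounting of slow clients uses the same principle. For
convex problems, Tyurin \cite{gap} shows that additive similarity does not improve
on the harmonic mean, while strong interpolation with a local
Polyak--{\L}ojasiewicz condition does. His Remark~2.4 leaves open the class
$\max_i\|\nabla F_i\|^2\le2\|\nabla F\|^2$. The case $B=\sqrt2$ of our results
answers the non-convex counterpart of that question.

\smallskip\noindent\textbf{Computational heterogeneity.} FedNova \cite{fednova}
and FedaGrac \cite{wu} correct the bias caused by unequal local steps. A parallel
line of work assigns client $i$ a time $\tau_i$ per gradient, which corresponds to
$K_i\approx\tau_{\max}/\tau_i$. Malenia SGD \cite{malenia}, Ringleader ASGD
\cite{ringleader} and Rescaled ASGD \cite{rescaled} all attain the harmonic mean
of the $K_i$ in the leading term, and they are the closest results to ours. The
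matching lower bound of \cite{malenia} constrains only the smoothness of the
global objective. It therefore does not apply to the class of \cite{wu}, in which
every local objective is $L$-smooth. For identical objectives, which is our case
$B=1$, the optimal rate is due to \cite{malenia}.

\smallskip\noindent\textbf{Techniques.} Grouping clients by speed appears in TiFL
\cite{tifl}. Dorn et al.\ \cite{dorn} use client-specific windows to track
drifting convex objectives, with bounds that agree up to a power of the number of
window scales. Our filter is the double exponential moving average \cite{mulloy},
whose relatives have been used in optimizers \cite{peleg}. We analyze it by the
classical almost-orthogonality argument of Littlewood--Paley theory, and by a
summation by parts similar to error-feedback analyses \cite{ef}. The lower bound
borrows Bernoulli masking of hidden directions from Arjevani et al.\
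\cite{arjevani}, but uses a periodic function in place of their chain. A clock
coordinate with hidden balls also occurs, arranged as a chain, in the zeroth-order
lower bound of \cite{zhang}.

\section{Preliminary and Problem Formulation}\label{sec:prelim}

We look for an approximate stationary point of
\[
F(x)=\sum_{i=1}^M\omega_iF_i(x),\qquad
F_i(x)=\E_{\varepsilon\sim\mathcal D_i}f_i(x;\varepsilon),\qquad x\in\R^d,
\]
where $\omega_i>0$ and $\sum_i\omega_i=1$. The starting point is $x_1=0$, and
$F(x_1)-F_*\le\Delta$ with $F_*=\inf F$. Norms are Euclidean or operator norms,
$\bar K=\sum_i\omega_iK_i$, and $L,\Delta,\sigma>0$. The symbols $\lesssim$ and
$\asymp$ hide universal constants only.

\smallskip\noindent\textbf{Assumptions.} We keep the three conditions of
\cite[Theorem~2]{wu}.

\begin{assumption}[$L$-smooth]\label{a1}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{a2}
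$\E\nabla f_i(x;\varepsilon)=\nabla F_i(x)$ and
$\E\|\nabla f_i(x;\varepsilon)-\nabla F_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}[Bounded Dissimilarity]\label{a3}
$\|\nabla F_i(x)\|\le B\|\nabla F(x)\|$ for all $i$ and $x$, where $B\ge1$.
\end{assumption}

Wu et al.\ word the last condition for points with nonzero gradient and apply it
at every iterate; we impose it everywhere. We also allow $B=\infty$, meaning that
it is not imposed. When $B=1$, all local gradients coincide.

\smallskip\noindent\textbf{Algorithms with step asynchronism.} A query to client
$i$ at $x$ returns $\nabla f_i(x;\varepsilon)$ for a fresh independent sample. A
$T$-round algorithm makes at most $K_i\ge1$ queries to client $i$ per round, at
adaptively chosen points, and outputs any point $\hat x$. It may be randomized and
may know all parameters. The minimax error is
\[
\mathcal R(T)=\inf_{\text{algorithms}}\ \sup_{d,\ \text{instances}}\
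\E\|\nabla F(\hat x)\|^2 .
\]

\noindent\textbf{Key quantity that limits the convergence rate.} Number the
clients so that $K_1/\omega_1\le\dots\le K_M/\omega_M$, and let
$W_i=\omega_1+\dots+\omega_i$, $W_0=0$. Define the \emph{tiers}
\begin{equation}\label{eq:tiers}
S_j=\big\{i:\lfloor\log_2\min\{B,1/W_i\}\rfloor=j\big\},\qquad
0\le j\le J:=\lfloor\log_2\min\{B,1/\omega_1\}\rfloor .
\end{equation}
Higher tiers are slower. Tier $j$ has total weight at most $2^{-j}$, client $M$
lies in $S_0$, and $2^J\le B$. With $I_j(a)=\sum_{i\in S_j}K_ia_i^2$, the
\emph{effective number of local updates} is
\begin{equation}\label{eq:KB}
\KB=\min\Big\{\Big(\sum_{j=0}^J4^jI_j(a)^2\Big)^{1/2}:\
0\le a_i\le B,\ \sum_{i=1}^M\omega_ia_i=1\Big\}.
\end{equation}
One may read $a_i$ as the multiple of a hidden descent direction that is stored at
client $i$. The hardest instance stores it at slow clients, as far as
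dissimilarity and smoothness permit.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c_0>0$ such that, under Assumptions~\ref{a1}--\ref{a3} with
any $B\in[1,\infty]$ and for every $T\ge16^J\sigma^2/(L\Delta\KB)$,
\[
\mathcal R(T)\ge c_0\,\sigma\sqrt{\frac{L\Delta}{\KB T}} .
\]
This remains true if the algorithm may spend the budgets $TK_i$ in any order and
share every answer at once.
\end{theorem}
\begin{proof}The proof is given in Appendix~\ref{app:lower}.\end{proof}

\noindent\textbf{Remark}\quad Independent hard functions, one for each tier, would
only add up the difficulties of the tiers. Our construction couples the tiers
through a common clock coordinate. At each point, a tier contributes either a
gradient in its own hidden direction or a slope along the clock. The hidden
gradients add in squares, whereas the slopes share a sign and add linearly. This
produces the mixed norm in \eqref{eq:KB}.

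\section{\texttt{FedTide} algorithm}\label{sec:alg}

Algorithm~\ref{alg} describes \underline{Fed}erated \underline{Ti}ered
\underline{D}ouble \underline{E}xponential averaging. Each client spends its whole
budget at the broadcast model and uploads one vector per round. The server stores
two vectors per tier. The next two subsections specify the weights $p$ and the
windows $w_j$.

\begin{algorithm}[h]
\caption{\texttt{FedTide} ($2T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE weights $p_i$, learning rate $\eta$, windows $w_0,\dots,w_J>0$.
\STATE \textbf{On client $i$, in every round:} receive the model and return the
mean $\bar g^{(i)}$ of $K_i$ stochastic gradients at it.
\STATE \textbf{On server:}
\STATE Broadcast $x_1$ for $T$ rounds. Let $m_0^j$ be the mean of
$\sum_{i\in S_j}p_i\bar g^{(i)}$ over these rounds, and let $\nu_0^j=0$.
\FOR{$t=1$ to $T$}
\STATE Broadcast $x_t$ and form $G_t^j=\sum_{i\in S_j}p_i\bar g^{(i)}$ for each $j$.
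\STATE $m_t^j=(w_jm_{t-1}^j+G_t^j)/(1+w_j)$ for each $j$.
\STATE $\nu_t^j=(w_j\nu_{t-1}^j+G_t^j-m_t^j)/(1+w_j)$ for each $j$.
\STATE $d_t=\sum_j(m_t^j+\nu_t^j)$ and $x_{t+1}=x_t-\eta d_t$.
\ENDFOR
\STATE Output $\hat x$ drawn uniformly from $x_1,\dots,x_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Discounting the slowest clients}

Call $p$ \emph{admissible} if $0\le p_i\le\omega_i$ for all $i$, $p_M>0$, and
\[
\gamma(p):=1-B\sum_i(\omega_i-p_i)>0 .
\]
For $B=\infty$, only $p=\omega$ is admissible, and $\gamma(\omega)=1$. The margin
$\gamma(p)$ keeps $\sum_ip_i\nabla F_i$ positively aligned with $\nabla F$. Smaller
weights reduce the margin, but they also reduce the noise, which we measure by
\[
v_j(p)=\sum_{i\in S_j}\frac{p_i^2}{K_i},\qquad v(p)=\sum_jv_j(p),\qquad
V(p)=\Big(\sum_j\big(2^{-j}v_j(p)\big)^{2/3}\Big)^{3/2}.
\]
The best trade-off is dual to \eqref{eq:KB}.

\begin{lemma}\label{lem:dual}
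Every admissible $p$ satisfies $\gamma(p)^2/V(p)\le\KB$. Any minimizer $a$ of
\eqref{eq:KB} has positive entries. The weights $p_i^*\propto4^jI_j(a)K_ia_i$ for
$i\in S_j$, scaled so that $\max_ip_i^*/\omega_i=1$, are admissible and attain
equality.
\end{lemma}
\begin{proof}The proof opens Appendix~\ref{app:upper}.\end{proof}

\subsection{Averaging each tier at its own time scale}

The function $\sum_{i\in S_j}p_iF_i$ is $2^{-j}L$-smooth, so higher tiers can
afford longer windows. We set
\begin{equation}\label{eq:par}
\eta=\min\Big\{\frac1{2L},\sqrt{\frac{\Delta}{34L\sigma^2V(p)T}}\Big\},\qquad
w_j=\frac{2^jb_j}{\eta L},\qquad
b_j=\Big(\frac{\sum_{k\le j}2^{k-j}(2^{-k}v_k(p))^{2/3}}{128\,V(p)^{2/3}}\Big)^{1/2}.
\end{equation}
The plain averages $m^j$ lag behind their targets, and these lags can all point
the same way. The correction $\nu^j$ removes the slowly varying part of each lag.
What remains is concentrated at frequencies near $1/w_j$, so the errors of
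different tiers are almost orthogonal over time.

\section{Theoretical Convergence Analysis}\label{sec:theory}

\subsection{Mathematical expression for Algorithm~\ref{alg}}

Sequences are indexed by $t\ge1$ and extended by zero to $t\le0$. Write
$\mathbf1$ for the all-ones sequence, and define the commuting causal filters
\[
(\sD y)_t=y_t-y_{t-1},\qquad \sA_j=(1+w_j\sD)^{-1},\qquad
\sQ_j=1-\sA_j=w_j\sD\sA_j .
\]
The update of $m^j$ gives $G^j-m^j=\sQ_j(G^j-m_0^j\mathbf1)$, and the update of
$\nu^j$ gives $\nu^j=\sA_j(G^j-m^j)$. Hence
\begin{equation}\label{eq:filter}
m^j+\nu^j=G^j-\sQ_j^2\,(G^j-m_0^j\mathbf1).
\end{equation}

\subsection{Non-convex objectives}\label{sec:nonconvex}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold with $B\in[1,\infty]$. For every
admissible $p$ and every $T\ge1$, Algorithm~\ref{alg} with the parameters
\eqref{eq:par} satisfies
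\[
\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|^2\le
\frac{24\,\sigma}{\gamma(p)}\sqrt{\frac{L\Delta V(p)}{T}}
+\frac{4L\Delta+6\sigma^2v(p)}{\gamma(p)\,T}.
\]
For $p=p^*$, the first term equals $24\,\sigma\sqrt{L\Delta/(\KB T)}$.
\end{theorem}
\begin{proof}The proof is given in Appendix~\ref{app:upper}.\end{proof}

\begin{corollary}[Minimax rate]\label{cor}
For all weights, all budgets and all $B\in[1,\infty]$,
\[
\mathcal R(T)\asymp\sigma\sqrt{\frac{L\Delta}{\KB T}}\qquad\text{whenever}\qquad
T\ge\max\Big\{2,\ \frac{16^J\sigma^2}{L\Delta\KB},\
\frac{L\Delta\KB}{\gamma(p^*)^2\sigma^2}\Big\}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $p^*$ and horizon $\lfloor T/2\rfloor\ge T/3$.
Since $v(p^*)\le2^JV(p^*)=2^J\gamma(p^*)^2/\KB$, the conditions on $T$ make the
second term at most a constant times the first. Theorem~\ref{thm:lower} gives the
converse.
\end{proof}

\noindent\textbf{Remark}\quad Let $\KH=(\sum_i\omega_i^2/K_i)^{-1}$. For equal
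weights this is $M$ times the harmonic mean of the $K_i$. With calibration rate
$\lambda$, the first and third terms of \cite[Theorem~2]{wu} are
\[
\frac{\Delta}{\lambda\sqrt{\bar KMT}}\qquad\text{and}\qquad
\frac{\sigma^2L\lambda\sqrt M}{\sqrt{\bar KT}}\sum_i\omega_i^2
\Big(\frac{(\bar K-K_i)^2}{\bar KK_i}+1\Big).
\]
The last bracket is at least $3\bar K/(4K_i)$. So for every $\lambda$ these terms
sum to at least $\sigma\sqrt{3L\Delta/(\KH T)}$, which is also the order of the
leading terms in \cite{malenia,ringleader,rescaled} on this class. H\"older's
inequality gives $V(\omega)\le(2/\sqrt3)\,v(\omega)$, and hence
\[
\KB\ge\tfrac{\sqrt3}{2}\,\KH .
\]
Our leading term is therefore never worse, up to a constant. With $p=\omega$ the
same holds at every horizon: the bound is
$O(L\Delta/T+\sigma\sqrt{L\Delta/(\KH T)})$ whenever this is below the trivial
level $L\Delta$.

\subsection{Equally weighted clients}

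Let $\omega_i=1/M$, so that $K_1\le\dots\le K_M$. The definitions give
$\mathcal K_1=M\bar K$, and $\KB=\mathcal K_M$ for all $B\ge M$.

\begin{theorem}[Closed form]\label{thm:explicit}
Let $\Sigma_m=\sum_{i=1}^Mi^{1/3}K_{\max\{i,m\}}^{-2/3}$. For $1\le B\le M$,
\[
M^3\,\Sigma_{\lceil M/(2B)\rceil}^{-3/2}\ \lesssim\ \KB\ \lesssim\
M^3\,\Sigma_{\lceil M/B\rceil}^{-3/2}.
\]
In particular,
$\mathcal K_\infty\asymp M^3\big(\sum_{i=1}^Mi^{1/3}K_i^{-2/3}\big)^{-3/2}$.
\end{theorem}
\begin{proof}The proof is given in Appendix~\ref{app:explicit}.\end{proof}

\noindent\textbf{Remark}\quad The left-hand side is attained without solving
\eqref{eq:KB}. It suffices to ignore the $\lceil M/(2B)\rceil-1$ slowest clients,
which leaves a margin $\gamma>1/2$.

\section{Analytical Evaluation}\label{sec:eval}

We now derive Table~\ref{tab} from Theorem~\ref{thm:explicit}. These are
worst-case calculations; we report no experiments.

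\smallskip\noindent\textbf{One slow client, arbitrary data.} Here
$\Sigma_1\asymp1+M^{4/3}K^{-2/3}$, so $\mathcal K_\infty\asymp\min\{M^3,MK\}$,
whereas $\KH\asymp\min\{M^2,MK\}$. For $K\ge M^2$, tiered averaging alone saves a
factor of order $M$ in rounds.

\smallskip\noindent\textbf{A tenth of the clients slow.} If $B<5$, then
$\lceil M/(2B)\rceil>M/10$, so $\KB\asymp MK$, whereas $\KH\asymp M$. The saving
is of order $K$, which is unbounded for fixed $M$ and $B$.

\smallskip\noindent\textbf{One fast client.} This is the example that follows the
non-convex corollary in \cite{wu}. We have $\mathcal K_1=M-1+K$. For
$2\le B\le M$, both sums in Theorem~\ref{thm:explicit} are of order $M^{4/3}$, so
$\KB\asymp M$ for all $B\ge2$. By Theorem~\ref{thm:lower}, no algorithm then
attains $O(1/\sqrt{MT\bar K})$ with a constant independent of $K$.

\section{Conclusion}\label{sec:concl}

We have determined the leading term of the minimax error of non-convex federated
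optimization under step asynchronism, up to universal constants, for every level
of dissimilarity from identical to arbitrary objectives. The tuning of
\texttt{FedTide} uses $L,\Delta,\sigma$ and $B$. We do not claim that its $O(1/T)$
term or the threshold in Corollary~\ref{cor} is optimal, and local model updates
may still help below that threshold.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Auxiliary notation is local to each appendix. The letter $C$ denotes universal
constants whose value may change.

\subsection{A periodic building block}

Fix a smooth nonincreasing $\kappa:\R\to[0,1]$ with $\kappa=1$ on $(-\infty,1]$,
$\kappa=0$ on $[2,\infty)$ and $|\kappa'|\le2$. For an integer $n\ge8$, let $\beta$
be the $n$-periodic function equal to $\kappa(|\tau|)$ on $[-n/2,n/2]$. Its mean
$\bar\beta$ is at most $4/n$. Let $\chi$ be the $n$-periodic function with
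$\chi'=\beta-\bar\beta$ and $\min\chi=0$. Then $0\le\chi\le4$.

Call $k\in\{1,\dots,n\}$ \emph{active} at $\tau$ if
$\operatorname{dist}(\tau-k,n\mathbb Z)<2$. At most four indices are active.
For the others, $\beta(\tau-k)$ and its derivatives vanish. In particular,
$\sum_k|\chi'(\tau-k)|\le8$.

Let $u_1,\dots,u_n$ be standard basis vectors of $\R^D$, called \emph{keys}, and
let $R\ge6$. For $z=(z_1,\dots,z_n)\in(\R^D)^n$, put
\begin{gather*}
\phi_k=\langle u_k,z_k\rangle\,\kappa(\|z_k\|/R),\qquad
\psi_k=\kappa(4\|z_k-u_k\|),\qquad \bar\psi=\frac1n\sum_k\psi_k,\\
h(\tau,z)=-\sum_k\beta(\tau-k)\phi_k,\qquad
P(\tau,z)=\sum_k\Big(\frac{\|z_k\|^2}2-41\chi(\tau-k)\psi_k\Big),\qquad
\Gamma=P+h .
\end{gather*}

\begin{lemma}\label{lem:block}
These functions are smooth, and the following hold everywhere.
\begin{enumerate}
\item[(i)] $\Gamma(0,0)=0$ and $\Gamma\ge-165n$.
\item[(ii)] $-\partial_\tau\Gamma\ge1-164\bar\psi-172\|\nabla_z\Gamma\|$.
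\item[(iii)] $|h|,|\partial_\tau h|,|\partial_\tau^2h|\le CR$;
$\|\nabla_zh\|,\|\partial_\tau\nabla_zh\|\le C$; $\|\nabla_z^2h\|\le C/R$;
$|\partial_\tau P|,\|\nabla^2P\|\le C$; and
$\|\nabla\bar\psi\|^2,\|\nabla^2\bar\psi\|\le C/n$.
\item[(iv)] If $R=6$, then $|\langle\nabla\Gamma,\nabla h\rangle|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Smoothness holds because $\kappa$ is constant near $0$. Differentiation gives
$|\phi_k|\le\min\{\|z_k\|,2R\}$, $\|\nabla\phi_k\|\le5$,
$\|\nabla^2\phi_k\|\le C/R$ and $\|\nabla\psi_k\|,\|\nabla^2\psi_k\|\le C$.

(i) The terms with index $k$ vanish at the origin, and their sum is at least
$\|z_k\|^2/2-\|z_k\|-164\ge-165$.

(ii) Let $G=\|\nabla_z\Gamma\|$. If $\|z_k\|>3/2$, then $\psi_k$ vanishes nearby
and $G\ge\|z_k\|-5$. Thus $|\phi_k|\le\|z_k\|\le G+5$ for every $k$.

Choose $l$ with $\beta(\tau-l)=1$. We claim that $\psi_l\ge1-4G$. This is clear
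if $\|z_l\|\ge R$, since then $G\ge1$. Otherwise
\[
\nabla_{z_l}\Gamma=(z_l-u_l)-41\chi(\tau-l)\nabla\psi_l ,
\]
and $-\nabla\psi_l$ is a nonnegative multiple of $z_l-u_l$. Hence
$G\ge\|z_l-u_l\|$, so either $\psi_l=1$ or $G>1/4$. This proves the claim. Now
\[
-\partial_\tau\Gamma=\sum_k\beta'(\tau-k)\phi_k+41\sum_k\beta(\tau-k)\psi_k
-41n\bar\beta\bar\psi\ \ge\ -8(G+5)+41(1-4G)-164\bar\psi .
\]

(iii) Only active indices contribute to $h$ and to $\partial_\tau^2P$. All
Hessians in $z$ are block diagonal. The bounds on $\partial_\tau P$ and
$\partial_\tau\nabla_zP$ follow from $\sum_k|\chi'(\tau-k)|\le8$. The gradient of
$\bar\psi$ has $n$ blocks of norm at most $C/n$.

(iv) The vector $\nabla h$ is supported on $\tau$ and on at most four blocks with
$\|z_k\|\le12$. On these coordinates both gradients are bounded by $C$.
\end{proof}

\subsection{The hard instance}

We use universal constants $C_0,C_1,C_2,C_3\ge2$, on which $C$ never depends, and
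a universal $c>0$ that is chosen last. Put
\begin{equation}\label{eq:delta}
\delta^2=c\,\sigma\sqrt{L\Delta/(\KB T)},\qquad\text{so that}\qquad
4^J\delta^2\le cL\Delta .
\end{equation}
Let $a$ minimize \eqref{eq:KB} and write $I_j=I_j(a)$. The entries of $a$ are
positive by Lemma~\ref{lem:dual}, whose proof does not use this appendix.

Call tier $j$ and its clients \emph{fast} if $2^j\le B/C_0$, and \emph{slow}
otherwise. Let $\mu_j=\sum_{i\in S_j}\omega_ia_i$ and
$\mu=\sum_{j\text{ fast}}\mu_j$. The variable consists of a slow block and a fast
block. If there is no client of one kind, we omit its block and all terms that
belong to it.

\smallskip\noindent\textbf{The fast block.} Let $\JJ$ be the set of fast tiers
with $\mu_j\ge2^{-j-2}\mu$. Then $\sum_{j\in\JJ}\mu_j\ge\mu/2$, so the numbers
$\pi_j=\mu_j/\sum_{k\in\JJ}\mu_k$ satisfy
\begin{equation}\label{eq:pi}
\sum_{j\in\JJ}\pi_j=1,\qquad 2^{-j-2}\le\pi_j\le2\mu_j/\mu .
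\end{equation}
Set $\bar\delta=C_2\sqrt\mu\,\delta$ and, for $j\in\JJ$,
\[
\delta_j=\sqrt{\pi_j}\,\bar\delta,\qquad \ell_j=\frac{C_12^j\delta_j}{L},\qquad
n_j=\Big\lfloor\frac{\Delta}{330\,\bar\delta\ell_j}\Big\rfloor,\qquad
R_j=\frac6{\sqrt{\pi_j}} .
\]
The fast block is $(s,(y_j)_{j\in\JJ})$, with a single clock $s\in\R$. For each
$j$, take a building block with parameters $n_j,R_j$ and its own keys, and
evaluate it at $(\tau,z)=(s/\ell_j,\ y_j/(\sqrt{\pi_j}\,\ell_j))$. Denote the
resulting functions $\pi_j\bar\delta\ell_jP$, $\pi_j\bar\delta\ell_jh$ and
$\bar\psi$ by $P_j$, $H_j$ and $\bar\psi_j$. Define
\[
\Phi=\sum_{j\in\JJ}(P_j+H_j),\qquad \Psi=\sum_{j\in\JJ}\pi_j\bar\psi_j,\qquad
g=\kappa(656\,\Psi).
\]
If the fast block is absent, then $g\equiv1$.

\smallskip\noindent\textbf{The slow block.} Repeat this recipe for one more index
$\star$ on separate variables $(s_\star,y_\star)$, with $(\bar\delta,\pi_j,2^j)$
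replaced by $(\delta,1,B)$. Thus $\delta_\star=\delta$, $\ell_\star=C_1B\delta/L$
and $R_\star=6$. Let $\Phi_\star=P_\star+H_\star$.

\smallskip\noindent\textbf{Basic estimates.} If a slow client exists, then
$B<C_02^J$. Hence every $\ell_j$, including $\ell_\star$, is at most
$C_0C_1C_22^J\delta/L$. By \eqref{eq:delta}, a small enough $c$ ensures
$L\ell_j^2\le\Delta$ and $n_j\ge8$ for all $j\in\JJ\cup\{\star\}$. Rounding
therefore changes $n_j$ by a factor of at most $2$.

Lemma~\ref{lem:block}(iii) and the chain rule give, for
$j\in\JJ\cup\{\star\}$,
\begin{equation}\label{eq:H}
|H_j|\le C\delta_j\ell_j,\qquad \|\nabla H_j\|\le C\delta_j,\qquad
\|\nabla^2H_j\|\le C\delta_j/\ell_j .
\end{equation}
They also give $\|\nabla^2P_\star\|\le C\delta/\ell_\star$ and, for $j\in\JJ$,
$\|\nabla^2P_j\|\le C\bar\delta/\ell_j$. By \eqref{eq:pi},
\begin{equation}\label{eq:geo}
\bar\delta/\ell_j\le2^{1-j/2}L/C_1\qquad(j\in\JJ).
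\end{equation}
For $j\in\JJ$, both $\pi_j\|\nabla\bar\psi_j\|^2$ and
$\pi_j\|\nabla^2\bar\psi_j\|$ are at most
$C/(n_j\ell_j^2)\le C\bar\delta/(\Delta\ell_j)\le CL/\Delta$. The $\bar\psi_j$
depend on disjoint variables, so $\|\nabla g\|^2,\|\nabla^2g\|\le CL/\Delta$. Since
$L/\Delta\le\ell_j^{-2}$, the bounds \eqref{eq:H} hold for every $gH_j$ as well,
including $gH_\star$.

Let $G_j$ be the value of $\|\nabla_z\Gamma\|$ in building block $j$. By
Lemma~\ref{lem:block}(ii),
\[
-\partial_s\Phi\ge\bar\delta(1-164\Psi)-172\,\bar\delta\sum_j\pi_jG_j,\qquad
\|\nabla_y\Phi\|=\bar\delta\Big(\sum_j\pi_jG_j^2\Big)^{1/2}
\ge\bar\delta\sum_j\pi_jG_j .
\]
So $173\|\nabla\Phi\|\ge\bar\delta(1-164\Psi)$. The same argument applies to the
slow block, and therefore
\begin{equation}\label{eq:large}
\Psi\le\tfrac1{328}\ \Longrightarrow\ \|\nabla\Phi\|\ge\tfrac{\bar\delta}{346},
\qquad
\bar\psi_\star\le\tfrac1{328}\ \Longrightarrow\
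\|\nabla\Phi_\star\|\ge\tfrac{\delta}{346}.
\end{equation}

\smallskip\noindent\textbf{The local objectives.} For $j\in\JJ$, let $o_{ij}$ be
the fraction of the interval $(W_{i-1},W_i]$ that lies in $(2^{-j-2},2^{-j-1}]$,
and put $\alpha_{ij}=2^{j+2}o_{ij}$. Then $\sum_jo_{ij}\le1$ and
$\sum_i\omega_i\alpha_{ij}=1$.

If fast clients exist, then $S_0$ is fast, their total weight $\omega_{\rm f}$ is
at least $1/2$, and $B\ge2$. Define
\[
(A_i,A_i')=
\begin{cases}
\big((1-\mu)a_i,\ \mu a_i\big), & i\text{ slow},\\[2pt]
\frac{\mu(1-\mu)}{\omega_{\rm f}}\,(1,-1), & i\text{ fast},
\end{cases}
\qquad \alpha_{i\star}=A_i+A_i' .
\]
Thus $\alpha_{i\star}$ equals $a_i$ for slow clients and $0$ for fast ones.
Moreover $0\le A_i\le B(1-\mu)$, $|A_i'|\le B\mu$, $\sum_i\omega_iA_i=1-\mu$ and
$\sum_i\omega_iA_i'=0$. Set
\[
F_i=A_i\Phi_\star+A_i'\,gH_\star+\Phi+\sum_{j\in\JJ}(\alpha_{ij}-1)\,gH_j,
\qquad\text{so that}\qquad F=(1-\mu)\Phi_\star+\Phi .
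\]
A sample of client $i$ consists of independent coins
$\varepsilon_j\sim\mathrm{Bernoulli}(\rho_{ij})$, $j\in\JJ\cup\{\star\}$, where
\[
\rho_{ij}=\min\{1,\ C_3o_{ij}4^j\delta_j^2/\sigma^2\}\quad(j\in\JJ),\qquad
\rho_{i\star}=\min\{1,\ C_3\alpha_{i\star}^2\delta^2/\sigma^2\}.
\]
The sample loss is
$f_i(\cdot\,;\varepsilon)=F_i+\sum_{j:\rho_{ij}>0}
(\varepsilon_j/\rho_{ij}-1)\alpha_{ij}H_j$. On the open set $\{\Psi<1/656\}$ we
have $g=1$, and so
\begin{equation}\label{eq:visible}
f_i(\cdot\,;\varepsilon)=A_iP_\star+\sum_{j\in\JJ}P_j
+\sum_{j:\,\varepsilon_j=1}\frac{\alpha_{ij}}{\rho_{ij}}H_j .
\end{equation}

\subsection{Verifying the assumptions}

\noindent\textbf{Initial gap.} By Lemma~\ref{lem:block}(i), $F(0)=0$ and
$\Phi\ge-165\sum_j\pi_j\bar\delta\ell_jn_j\ge-\Delta/2$. Likewise
$\Phi_\star\ge-\Delta/2$.

\smallskip\noindent\textbf{Smoothness.} By \eqref{eq:H}, \eqref{eq:geo} and
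$\sum_jo_{ij}\le1$,
\[
\|\nabla^2F_i\|\le\frac{CB\delta}{\ell_\star}
+C\sum_{j\in\JJ}\frac{\bar\delta+\alpha_{ij}\delta_j}{\ell_j}\le\frac{CL}{C_1},
\]
which is at most $L$ for large $C_1$.

\smallskip\noindent\textbf{Variance.} The stochastic gradient is unbiased. Its
variance is at most
\[
\sum_{j:\,0<\rho_{ij}<1}\frac{C\alpha_{ij}^2\delta_j^2}{\rho_{ij}}
\le\frac{C\sigma^2}{C_3}\Big(1+16\sum_{j\in\JJ}o_{ij}\Big),
\]
which is at most $\sigma^2$ for large $C_3$.

\smallskip\noindent\textbf{Dissimilarity.} Let $B<\infty$. Since the blocks are
orthogonal, $\|\nabla F\|^2=(1-\mu)^2\|\nabla\Phi_\star\|^2+\|\nabla\Phi\|^2$. If
there is no fast client, then $F_i=a_iF$ and we are done. Where $\Psi>1/328$, the
function $g$ vanishes locally, so
$\nabla F_i=(A_i\nabla\Phi_\star,\nabla\Phi)$ and we are done again.

At all remaining points, $\bar\delta\le346\|\nabla\Phi\|$ by \eqref{eq:large}.
Lemma~\ref{lem:block}(iv) gives
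$|\langle\nabla\Phi_\star,\nabla H_\star\rangle|\le C\delta^2$. The slow block of
$\nabla F_i$ therefore satisfies
\begin{align*}
\|A_i\nabla\Phi_\star+A_i'g\nabla H_\star\|^2
&\le B^2(1-\mu)^2\|\nabla\Phi_\star\|^2+CB^2\mu\delta^2\\
&\le B^2(1-\mu)^2\|\nabla\Phi_\star\|^2+CB^2C_2^{-2}\|\nabla\Phi\|^2 .
\end{align*}
For the fast block we use $|H_\star|\|\nabla g\|\le C\delta$,
$\sum_{j\in\JJ}\alpha_{ij}\le4B/C_0$ and $1\le|\JJ|\le B/C_0$. Its norm is at most
\[
CB\mu\delta+\|\nabla\Phi\|+C\sum_{j\in\JJ}(\alpha_{ij}+1)\delta_j
\le CB\,(C_2^{-1}+C_0^{-1})\,\|\nabla\Phi\| .
\]
For large $C_0$ and $C_2$, the two estimates give
$\|\nabla F_i\|^2\le B^2\|\nabla F\|^2$. This fixes $C_0,\dots,C_3$.

\subsection{Few keys can be found}

\noindent\textbf{Counting the coins.} Draw the samples for all $TK_i$ queries of
every client in advance. Let $X_j$ count those with $\varepsilon_j=1$, and put
\[
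Y=\frac{4X_\star}{n_\star}+\sum_{j\in\JJ}\frac{4\pi_jX_j}{n_j}.
\]
Fix $j\in\JJ$ and let $k_j=\min_{i\in S_j}K_i/\omega_i$. Since $2^{j+1}\le B$,
every $i'\in S_j$ has $W_{i'}>2^{-j-1}$. If $o_{ij}>0$, then $W_{i-1}<2^{-j-1}$, so
$i\le i'$ and hence $K_i/\omega_i\le k_j$. It follows that
$\sum_iK_io_{ij}\le2^{-j-2}k_j$. By Cauchy--Schwarz,
$I_j\ge k_j\sum_{i\in S_j}\omega_ia_i^2\ge k_j2^j\mu_j^2$. With \eqref{eq:pi}, we
obtain
\[
\sum_iK_io_{ij}\le\frac{4^{-j}I_j}{\pi_j^2\mu^2},\qquad
\E X_j\le\frac{C_3T\bar\delta^2I_j}{\sigma^2\pi_j\mu^2},\qquad
\frac{\pi_j}{n_j}\le\frac{660\,C_1\pi_j^{3/2}2^j\bar\delta^2}{L\Delta}.
\]
Now $\bar\delta^4=C_2^4\mu^2\delta^4$ and $T\delta^4/(\sigma^2L\Delta)=c^2/\KB$.
Another use of Cauchy--Schwarz gives
\[
\sum_{j\in\JJ}\frac{\pi_j\E X_j}{n_j}
\lesssim\frac{c^2}{\KB}\sum_{j\in\JJ}\sqrt{\pi_j}\,2^jI_j\le c^2 .
\]
Since $I_j\le2^{-j}\KB$ and $\sum_{j\text{ slow}}2^{-j}\le2C_0/B$, we also have
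\[
\frac{\E X_\star}{n_\star}\lesssim\frac{c^2}{\KB}\,B\sum_{j\text{ slow}}I_j
\lesssim c^2 .
\]
For small $c$, Markov's inequality yields $\Pr(Y\ge1/656)\le1/4$.

\smallskip\noindent\textbf{Hiding the other keys.} Choose all keys independently
and uniformly among the $D$ basis vectors, with
$D=4(1+T\sum_iK_i)\sum_{j\in\JJ\cup\{\star\}}n_j$. Treat the output as a last query
point.

Consider the following idealized run of the algorithm. A query \emph{exposes} the
active keys of every building block $j$ whose coin is $\varepsilon_j=1$. It is
answered by the gradient of the right-hand side of \eqref{eq:visible}, after
deleting the terms $\psi_k$ of all keys not exposed before that query. This answer
depends only on exposed keys. Hence, given the coins, the algorithm's seed and the
history, the unexposed keys remain independent and uniform.

Say that a query \emph{hits} a previously unexposed key if the corresponding
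rescaled block satisfies $\|z_k-u_k\|\le1/2$. At most one basis vector lies within
$1/2$ of a given point, so this has probability at most $1/D$ for each query and
key. By the choice of $D$, the idealized run contains a hit with probability at
most $1/4$.

\smallskip\noindent\textbf{Final result.} With probability at least $1/2$, there
is no hit and $Y<1/656$. On this event, near each query point, $\psi_k$ vanishes
for every key not yet exposed. Building block $j$ has at most $4X_j$ exposed keys,
so $\Psi\le Y$ and $\bar\psi_\star\le Y$ at every query point. Thus
\eqref{eq:visible} applies, each idealized answer is the true one, and by
induction the two runs coincide. At the output, \eqref{eq:large} gives
\[
\|\nabla F(\hat x)\|^2\ge\big((1-\mu)^2+C_2^2\mu\big)\frac{\delta^2}{346^2}
\ge\frac{\delta^2}{346^2}.
\]
So some fixed choice of keys has
$\E\|\nabla F(\hat x)\|^2\ge\delta^2/(2\cdot346^2)$, and \eqref{eq:delta} completes
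the proof. The order of the queries was never used. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For admissible $p$ and feasible $a$, we have
$\sum_ip_ia_i=1-\sum_i(\omega_i-p_i)a_i\ge\gamma(p)$. The Cauchy--Schwarz and
H\"older inequalities give
\[
\gamma(p)\le\sum_j(2^{-j}v_j(p))^{1/2}(2^jI_j(a))^{1/2}
\le V(p)^{1/2}\Big(\sum_j4^jI_j(a)^2\Big)^{1/4},
\]
which is the first claim.

Let $a$ be a minimizer. The partial derivatives of $\frac14\sum_j4^jI_j^2$ at $a$
are $\tilde p_i=4^jI_jK_ia_i$ for $i\in S_j$. The constraints are linear, so there
is a multiplier $\theta$ with $\tilde p_i\le\theta\omega_i$ when $a_i>0$, and
$\tilde p_i\ge\theta\omega_i$ when $a_i<B$. Some $a_i$ is positive, so $\theta>0$,
and then no $a_i$ can vanish. We may take $\theta=\max_i\tilde p_i/\omega_i$.

Thus $p^*=\tilde p/\theta$ satisfies $0<p_i^*\le\omega_i$, and $p_i^*=\omega_i$
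unless $a_i=B$. Therefore
\[
\gamma(p^*)=1-\sum_ia_i(\omega_i-p_i^*)=\sum_ia_ip_i^*=\KB^2/\theta>0 .
\]
Finally $2^{-j}v_j(p^*)=8^jI_j^3/\theta^2$, so $V(p^*)=\KB^3/\theta^2$.
\end{proof}

\noindent\textbf{Notation and parameters.} Fix an admissible $p$ and drop it from
the notation. From \eqref{eq:par} we have $b_{j+1}^2\ge b_j^2/2$ and
$b_j\ge(2^{-j}v_j/V)^{1/3}/\sqrt{128}$. Hence
\begin{equation}\label{eq:w}
\sum_jb_j^2\le\frac1{64},\qquad w_{j+1}\ge\sqrt2\,w_j,\qquad
\sum_j\frac{v_j}{w_j}\le\sqrt{128}\,\eta LV,\qquad
\frac{\eta L}{B}\le\frac{\eta L}{2^J}\le\frac1{8w_J}.
\end{equation}
Let $u_t^j=\sum_{i\in S_j}p_i\nabla F_i(x_t)$, $\xi_t^j=G_t^j-u_t^j$ and
$\zeta^j=m_0^j-u_1^j$. These noises are centered given the past and are
conditionally independent across tiers. They are therefore pairwise orthogonal in
$L^2$, with $\E\|\xi_t^j\|^2\le\sigma^2v_j$ and $\E\|\zeta^j\|^2\le\sigma^2v_j/T$.
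All second moments below are finite, by induction on $t$. Put
\[
h_t=\sum_ju_t^j,\qquad e_t=d_t-h_t,\qquad
r=\sum_jw_j\sA_j\sQ_j(G^j-m_0^j\mathbf1),
\]
\[
\mathcal V=\sigma^2\sum_jv_j\Big(\frac1{w_j}+\frac1T\Big),\qquad
\mathcal N=\frac1T\sum_{t=1}^T\E\|d_t\|^2 .
\]
By \eqref{eq:filter} and $\sQ_j=w_j\sD\sA_j$,
\begin{equation}\label{eq:tele}
e_t=\sum_j\xi_t^j-(r_t-r_{t-1}),\qquad r_0=0 .
\end{equation}

\begin{lemma}\label{lem:filter}
With $Z=3\mathcal V+\mathcal N/16$,
\[
\frac1T\sum_{t=1}^T\E\|e_t\|^2\le4\mathcal V+\frac{\mathcal N}8,\qquad
\frac1T\sum_{t=1}^T\E\|r_t\|^2\le w_J^2Z,\qquad
\frac1T\E\|r_T\|^2\le w_JZ .
\]
\end{lemma}

\begin{proof}
Let $y_t^j=w_j(u_t^j-u_{t-1}^j)$ for $2\le t\le T$, and $y_t^j=0$ otherwise. Since
$G^j-m_0^j\mathbf1=(u^j-u_1^j\mathbf1)+\xi^j-\zeta^j\mathbf1$, for $t\le T$ we have
$e=e'-e''$ and $r=r'+r''$, where
\begin{align*}
e'&=\sum_j\big[\sA_j(1+\sQ_j)\xi^j+\zeta^j\sQ_j^2\mathbf1\big], &
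e''&=\sum_j\sA_j\sQ_jy^j,\\
r'&=\sum_jw_j\big[\sA_j\sQ_j\xi^j-\zeta^j\sA_j\sQ_j\mathbf1\big], &
r''&=\sum_jw_j\sA_j^2y^j .
\end{align*}
The Fourier symbol $\hat\sD=1-e^{-\mathrm i\vartheta}$ has nonnegative real part.
With $s_j=w_j|\hat\sD|$, this gives $|1+w_j\hat\sD|^2\ge1+s_j^2$, and so
\[
|\hat\sA_j|\le1,\qquad |\hat\sQ_j|\le1,\qquad
|\hat\sA_j\hat\sQ_j|\le\min\{s_j,1/s_j\}.
\]
Let $\lambda_j=w_j/(1+w_j)$. The impulse response of $\sA_j$ is
$(\lambda_j^k/(1+w_j))_{k\ge0}$, and its squared $\ell_2$ norm is $1/(1+2w_j)$. By
Plancherel's identity, the corresponding squared norms for $\sA_j\sQ_j$ and
$\sA_j^2$ are at most $1/(2w_j)$. For $\sA_j(1+\sQ_j)$ it is at most $2/w_j$.

\emph{Noise terms.} We have $(\sQ_j\mathbf1)_t=\lambda_j^t$ and
$(\sA_j\sQ_j\mathbf1)_t=t\lambda_j^t/(1+w_j)\in[0,\min\{1,t/w_j\}]$. Hence
$|(\sQ_j^2\mathbf1)_t|\le1$ and $(\sA_j\sQ_j\mathbf1)_t^2\le T/w_j$ for $t\le T$.
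By orthogonality of the noises,
\[
\E\|e_t'\|^2\le2\mathcal V,\qquad
\E\|r_t'\|^2\le\tfrac32\sigma^2\sum_jv_jw_j
\le\tfrac32\,w_J\min\{w_J,T\}\,\mathcal V .
\]

\emph{Lag terms.} These are bounded on each sample path. Let
$N^2=\sum_{t\le T}\|d_t\|^2$. Tier $j$ has weight at most $2^{-j}$, so
$\|y_t^j\|\le w_j2^{-j}L\eta\|d_{t-1}\|=b_j\|d_{t-1}\|$, and thus
$\|y^j\|_{\ell_2}\le b_jN$. Since $s_{j+1}^2\ge2s_j^2$, summing two geometric series
gives $\sum_j|\hat\sA_j\hat\sQ_j|^2\le4$ at every frequency. Cauchy--Schwarz at each
frequency and Plancherel's identity now yield
\[
\|e''\|_{\ell_2}^2\le4\sum_j\|y^j\|_{\ell_2}^2\le N^2/16 .
\]
By \eqref{eq:w}, $\sum_jw_j^2\le2w_J^2$ and $\sum_jw_j\le4w_J$. Therefore
\[
\|r''\|_{\ell_2}^2\le\Big(\sum_jw_jb_j\Big)^2N^2\le\frac{w_J^2N^2}{32},\qquad
\|r_T''\|^2\le\Big(\sum_j\sqrt{w_j/2}\;b_j\Big)^2N^2\le\frac{w_JN^2}{32}.
\]
The lemma follows from $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ and $\E N^2=T\mathcal N$.
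\end{proof}

\noindent\textbf{The discounted part of the gradient.} Let
$q_t=\nabla F(x_t)-h_t=\sum_i(\omega_i-p_i)\nabla F_i(x_t)$. We claim that
$\|q_t\|\le(1-\gamma)\|\nabla F(x_t)\|$ and
\begin{equation}\label{eq:cross}
-\frac2T\sum_{t=1}^T\E\langle q_t,e_t\rangle\le
\frac{2\,\E[F(x_{T+1})-F_*]}{\eta T}+\frac{\mathcal N}8+\frac{5Z}8 .
\end{equation}
If $B=\infty$, then $q_t=0$ and both claims are trivial. Let $B<\infty$. The first
claim follows from Assumption~\ref{a3} and the definition of $\gamma$. Since
$\sum_i(\omega_i-p_i)\le1/B$, smoothness and \eqref{eq:w} give
$\|q_{t+1}-q_t\|\le\|d_t\|/(8w_J)$.

Next, fix $x$ and let $x'$ minimize the coercive function
$F+\frac L{2B}\|\cdot-x\|^2$. Then $\|\nabla F(x')\|=\frac LB\|x'-x\|$ and
$\frac L{2B}\|x'-x\|^2\le F(x)-F_*$. Consequently
\[
\|\nabla F_i(x)\|^2\le\big(B\|\nabla F(x')\|+L\|x'-x\|\big)^2\le8BL\,(F(x)-F_*),
\]
and so $\|q_t\|^2\le\frac{8L}B(F(x_t)-F_*)$.

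The vector $q_t$ is determined before round $t$, so
$\E\langle q_t,\xi_t^j\rangle=0$. Using \eqref{eq:tele} and summing by parts,
\[
-\sum_{t=1}^T\E\langle q_t,e_t\rangle
=\E\langle q_{T+1},r_T\rangle-\sum_{t=1}^T\E\langle q_{t+1}-q_t,r_t\rangle .
\]
Young's inequality bounds the two kinds of terms:
\begin{align*}
2\langle q_{T+1},r_T\rangle
&\le\frac{B\|q_{T+1}\|^2}{4\eta L}+\frac{4\eta L}B\|r_T\|^2
\le\frac2\eta\big(F(x_{T+1})-F_*\big)+\frac{\|r_T\|^2}{2w_J},\\
2|\langle q_{t+1}-q_t,r_t\rangle|
&\le\frac18\Big(\|d_t\|^2+\frac{\|r_t\|^2}{w_J^2}\Big).
\end{align*}
Lemma~\ref{lem:filter} now gives \eqref{eq:cross}.

\smallskip\noindent\textbf{Final result.} From $\nabla F(x_t)=h_t+q_t$ and
$d_t=h_t+e_t$ we get the identity
\[
2\langle\nabla F(x_t),d_t\rangle=\|\nabla F(x_t)\|^2-\|q_t\|^2+\|d_t\|^2-\|e_t\|^2
+2\langle q_t,e_t\rangle .
\]
Its first two terms add up to at least $\gamma\|\nabla F(x_t)\|^2$. Insert it into
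\[
F(x_{t+1})\le F(x_t)-\eta\langle\nabla F(x_t),d_t\rangle+\tfrac{L\eta^2}2\|d_t\|^2,
\]
sum over $t$, take expectations, and use $\eta L\le1/2$, Lemma~\ref{lem:filter} and
\eqref{eq:cross}. The terms containing $F(x_{T+1})$ cancel, which leaves
\[
\frac\gamma T\sum_{t=1}^T\E\|\nabla F(x_t)\|^2+\frac{\mathcal N}2
\le\frac{2\Delta}{\eta T}+4\mathcal V+\frac{\mathcal N}4+\frac{5Z}8
\le\frac{2\Delta}{\eta T}+6\mathcal V+\frac{\mathcal N}2 .
\]
By \eqref{eq:w}, $6\mathcal V\le68\,\eta L\sigma^2V+6\sigma^2v/T$. For the learning
rate in \eqref{eq:par},
\[
\frac{2\Delta}{\eta T}+68\,\eta L\sigma^2V
\le\frac{4L\Delta}T+4\sqrt{34}\,\sigma\sqrt{\frac{L\Delta V}T}.
\]
Since $4\sqrt{34}<24$, the bound follows. The statement for $p^*$ is
Lemma~\ref{lem:dual}. \qed

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

Let $M_j=2^{-j}M$ and $U_j=\{i:M_j/2<i\le M_j\}$. If $M_j\ge1$, then
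$M_j/3\le|U_j|\le M_j$. Here $J=\lfloor\log_2B\rfloor$, $S_j=U_j$ for $j<J$, and
$S_J=\{i:i\le M_J\}$.

\smallskip\noindent\textbf{The left inequality.} Let $m=\lceil M/(2B)\rceil$. Take
$p_i=0$ for $i<m$ and $p_i=1/M$ otherwise, so that $\gamma(p)>1/2$. For $j<J$,
\[
(2^{-j}v_j)^{2/3}\le M^{-2}M_j^{4/3}K_{\max\{\lfloor M_{j+1}\rfloor,m\}}^{-2/3}
\lesssim M^{-2}\sum_{i\in U_{j+1}}i^{1/3}K_{\max\{i,m\}}^{-2/3}.
\]
Since $M_J\le4m$, we also have
\[
(2^{-J}v_J)^{2/3}\le M^{-2}M_J^{4/3}K_m^{-2/3}
\lesssim M^{-2}\sum_{i\le m}i^{1/3}K_m^{-2/3}.
\]
Summing gives $V(p)^{2/3}\lesssim M^{-2}\Sigma_m$, and Lemma~\ref{lem:dual} applies.

\smallskip\noindent\textbf{The right inequality.} Now let
$m=\lceil M/B\rceil\le2M/B$. The vector with $a_i=M/m$ for $i\le m$ and $a_i=0$
otherwise is feasible in \eqref{eq:KB}. It gives
$\KB\le BM^2K_m/m\le2M^3K_m/m^2$. Hence the terms of $\Sigma_m$ with $i\le6m$ sum
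to $O(M^2\KB^{-2/3})$.

Suppose some $i>6m$ exists. Each such $i$ lies in some $U_{j-1}$ with $M_j>3m$,
and thus $2^j\le B/3$. For all $j$ with $2^j\le B/3$, put
\[
t_j=M_j^{4/3}K_{\lfloor M_j\rfloor}^{-2/3},\qquad t=\sum_jt_j,\qquad
a_i=\frac{t_jM}{t\,|S_j|}\quad(i\in S_j),
\]
and let $a_i=0$ on the other tiers. This vector is feasible, because
$a_i\le3\cdot2^j\le B$. It satisfies $2^jI_j(a)\le3M^3t_j^{1/2}/t^2$, so
$\KB\le3M^3t^{-3/2}$. Finally,
$\sum_{i\in U_{j-1}}i^{1/3}K_i^{-2/3}\lesssim t_j$. The terms of $\Sigma_m$ with
$i>6m$ therefore sum to $O(t)=O(M^2\KB^{-2/3})$ as well, which proves the right
inequality.

Taking $B=M$ gives the formula for $\mathcal K_\infty$. \qed

\end{document}
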